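# Most Probable Delay Constrained Paths without the Normal Approximation: Constant Score Error below One Half, Hardness above It

Claude

*Autonomous unpublished manuscript*

**Abstract**—A most probable delay constrained path maximizes the probability $\pi$ of meeting a delay bound when link delays are independent nonnegative random variables. Under the usual normal approximation, a path is scored by the number of standard deviations between its mean delay and the bound. That score is easy to approximate when the optimal probability $\pi^{opt}$ is at least $1/2$, and hard otherwise. We ask how well one can approximate the true score $z=\Phi^{-1}(\pi)$, and find that the two cases exchange roles. Let the link delays have arbitrary, explicitly listed distributions on the nonnegative integers. We give a deterministic polynomial time algorithm that keeps the delay bound exact and finds a path with $\pi\ge\pi^{opt}\exp\big(-O(1+\sqrt{\ln(1/\pi^{opt})})\big)$. When $\pi^{opt}<1/2$, the score of this path is within an absolute additive constant of the optimal score $z^{opt}$. When $\pi^{opt}\ge1/2$, even an additive error of $(z^{opt})^{1-\delta}$ is NP-hard to achieve, for every fixed $\delta\in(0,1]$.

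**Index Terms**—Delay constrained path selection, large deviations, computational complexity, approximation algorithms.

## 1 Introduction

A source node with imprecise knowledge of the network state can treat link delays as random variables and choose the path most likely to meet a delay bound $\mathbb D$. This is the *most probable delay constrained path* problem (MPDCP) of Guerin and Orda [8]. Korkmaz and Krunz [11] replaced the delay of a path $p$ by a normal variable with the same mean $\mu(p)$ and variance $\sigma^2(p)$. The task is then to maximize the score $\chi(p)=(\mathbb D-\mu(p))/\sigma(p)$. We call this the *normal model*.

Xiao, Thulasiraman, Fang, Yang and Xue [19] analyzed two cases of that model. In Case-1 the optimal probability is at least $1/2$, and they gave a strongly polynomial approximation scheme (see also [16], [17]). In Case-2 it is below $1/2$. There they proved NP-hardness and asked how well the score can be approximated.

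The hardness of Case-2 comes from detours, which can raise $\chi$ by adding variance. But adding nonnegative delays never raises the probability of being on time. This suggests a question. The score $\chi(p)$ stands in for $z(p)=\Phi^{-1}(\pi(p))$, where $\pi(p)$ is the true probability and $\Phi$ is the standard normal distribution function. *Which of the two cases is the hard one for $z$?*

We answer this question for independent, explicitly listed, nonnegative integer delays. Our main result is a deterministic polynomial time algorithm whose output $p^{apx}$ satisfies

$$\ln\frac1{\pi(p^{apx})}\le L+O(1+\sqrt L),\qquad L=\ln\frac1{\pi^{opt}}. \tag{1.1}$$

In Case-2 this gives $z(p^{apx})\ge z^{opt}-O(1)$. The constant is independent of the network, the hop count, the delay bound and the distributions.

Three hardness results accompany the algorithm. In Case-1, an error of $(z^{opt})^{1-\delta}$ is NP-hard to achieve. In Case-2, the probability itself is NP-hard to approximate within any constant factor, so the error term in (1.1) cannot be bounded. Finally, Case-2 of the normal model is NP-hard to approximate on $n$-node directed graphs even within the ratio $2^n$. This last result contradicts Theorem 5.1 of [19], to which we give a three-node counterexample.

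The closest earlier results for general distributions are those of Li and Deshpande [12] and Li and Yuan [14]. For fixed $\epsilon$, they find a path that meets the relaxed bound $(1+\epsilon)\mathbb D$ with probability at least $\pi^{opt}-\epsilon$. This says nothing once $\pi^{opt}\le\epsilon$. De [3] avoided relaxing the bound in the related stochastic knapsack problem, for restricted classes of distributions and again with an additive error in probability. Lorenz and Orda [15] divide the bound among the links, and Brand *et al.* [2] maximize a convolution-free lower bound on $\pi$. Both optimize a substitute objective. Yang and Nikolova [20] treat Case-2 for normal delays and hop-constrained walks. We know of no earlier polynomial time algorithm that attains $(\pi^{opt})^{1+o(1)}$, as $\pi^{opt}\to0$, for arbitrary distributions.

Several of our tools are classical: Cramér's exponential change of measure, color coding [1], and scaling and rounding [10]. Splitting a sum into a few large summands and a truncated part governed by an exponential bound follows Hahn and Klass [9]. For identically distributed summands, their estimate determines the logarithm of a small tail probability within a factor of about 2. We need the factor $1+o(1)$, for unequal summands, in a form that can be optimized over paths. The main additional ingredients are Lemmas 4.3 and 4.7.

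Section 2 fixes the model and Section 3 contains the hardness results. Section 4 develops the algorithm, and Section 5 concludes.

## 2 Problem Definitions

The network is a directed graph $G(V,E)$ with $n$ nodes, a source $s$, and a destination $t\ne s$ reachable from $s$. The link delays $d(e)$ are independent. Each is given by a list of nonnegative integer values and their positive rational probabilities. The bound $\mathbb D$ is a nonnegative integer. All numbers are written in binary, and $N$ is the input length. For a path $p$, let

$$\pi(p)\triangleq\Pr\Big\{\sum_{e\in p}d(e)\le\mathbb D\Big\},\qquad z(p)\triangleq\Phi^{-1}(\pi(p)).$$

In structural reliability, $z$ is known as the generalized reliability index [4]. For normal delays it would equal $\chi$.

**Definition 2.1 (MPDCP):** Find a simple $s$–$t$ path $p^{opt}$ that maximizes $\pi$, or equivalently $z$. Write $\pi^{opt}$ and $z^{opt}$ for the maxima. The instance belongs to *Case-1* if $\pi^{opt}\ge1/2$, and to *Case-2* otherwise. □

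In the normal model these are the two cases of [19], by Lemma 3.1 of that paper.

We extend $\pi$ to walks by drawing an independent delay for each traversal of a link. Deleting a cycle from a walk does not decrease $\pi$, so it suffices to find a good walk.

## 3 Computational Complexity

We begin with the normal model, in which $\chi^{opt}<0$ in Case-2.

**Theorem 3.1:** Unless P = NP, no polynomial time algorithm for Case-2 of the normal model on directed graphs always finds a simple path with $\chi(p)\ge2^n\chi^{opt}$. □

PROOF. Given distinct nodes $s,a,b,t$ of a directed graph, it is NP-complete to decide whether there are node-disjoint $s$–$a$ and $b$–$t$ paths [7]. Add the links $(a,b)$ and $(s,t)$ if they are absent. Let $\mathbb D=1/2$. Give every link mean 1 and standard deviation 1, except that $\sigma(a,b)=n2^{n+1}$.

A simple $s$–$t$ path through $(a,b)$ has $\chi>-2^{-n-1}$, and every other one has $\chi\le-1/2$. The algorithm would therefore use $(a,b)$ exactly when the disjoint paths exist. ■

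**Remark 3.1:** Theorem 5.1 of [19] claims a ratio equal to the square root of the optimal hop count. Let $\mathbb D=1$. Give $(s,t)$ mean 2 and standard deviation 1, and give each of $(s,v)$ and $(v,t)$ mean $3/2$ and standard deviation $K$. Algorithm 3 of [19] returns the direct link, with $\chi=-1$, whereas $\chi^{opt}=-\sqrt2/K$ for $K>2$. The faulty step is inequality (5.11) there: a least-mean path among the links with $\sigma(e)\le\tau$ need not contain a link with $\sigma(e)=\tau$. The other theorems of [19] do not use that step. □

We now return to Definition 2.1. The next two reductions build a series of *stages*, each a bundle of parallel links, so that a path selects one link per stage. Parallel links can be removed by subdivision.

**Theorem 3.2:** Consider Case-1 on acyclic networks with $\pi^{opt}<1$.

1) Fix $C>0$ and $0<\delta\le1$. Unless P = NP, no polynomial time algorithm guarantees $z(p)\ge z^{opt}-C(z^{opt})^{1-\delta}$.
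2) Let $f$ be computable. Unless FPT = W[1], no algorithm guarantees $z(p)\ge(1-\epsilon)z^{opt}-f(\epsilon)$ in time $f(\epsilon)N^{O(1)}$ for every given $\epsilon>0$. □

PROOF. We reduce from $k$-clique, which is NP-hard and is W[1]-hard in $k$ [5]. Let $k\ge2$, and let the given graph have vertex set $\{1,\dots,h\}$ and at least one edge.

For each $a\le k$, create a stage with one link per vertex. For each $a<b\le k$, create a stage with one link per ordered pair of adjacent vertices. Call a path *consistent* if the pair chosen in each stage $(a,b)$ consists of the vertices chosen in stages $a$ and $b$, in that order. A consistent path exists exactly when there is a $k$-clique.

Writing each equality as two inequalities expresses consistency as $J=2k(k-1)$ conditions $u_i\le v_i$. Here $u_i,v_i\in\{1,\dots,h\}$ are determined by the links chosen in two different stages.

Put $M=4J$, $R=2h$, $\mathbb D=2MR$ and $q=2^{-K}$, with $K$ chosen below. Assign the delays as follows.

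- Each link that determines $u_i$ has delay $(M+i)R+u_i$ with probability $q^{M+i}$.
- Each link that determines $v_i$ has delay $(M-i)R-v_i$ with probability $q^{M-i}$.
- A final link, common to all paths, has delay $(2M+1)R$ with probability $q^{2M+1}$.

All remaining probability is placed on delay 0. Call the exponent of $q$ the *rank* of a nonzero value.

Three nonzero values have total rank above $2M$. Hence an outcome of total rank below $2M$ has delay at most $(2M-1)R+2h=\mathbb D$. An outcome of total rank $2M$ has delay $\mathbb D+u_i-v_i$ for some $i$. The links of a path carry $2J+1$ nonzero values in all. Therefore

$$q^{2M+1}\le1-\pi(p)\le2^{2J+1}q^{2M+1}\quad\text{if $p$ is consistent},$$
$$q^{2M}\le1-\pi(p)\le2^{2J+1}q^{2M}\quad\text{otherwise}.$$

For $z\ge1$ we have $0\le-2\ln(1-\Phi(z))-z^2=O(1+\ln z)$. Let $K$ exceed a sufficiently large multiple of $M$. Then the instance is in Case-1, inconsistent paths have $z^2\le4MK\ln2$, and consistent paths have $z^2\ge(4M+1)K\ln2$.

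If a clique exists, it follows that $z^{opt}\ge\sqrt K$ and that every path with $z(p)\ge(1-\frac1{10M})z^{opt}$ is consistent. For claim 1), take $K\ge(10CM)^{2/\delta}$, polynomial in $k$. For claim 2), take $\epsilon=1/(20M)$ and $K\ge(20Mf(\epsilon))^2$, depending only on $k$. ■

**Theorem 3.3:** Fix $\epsilon>0$. Unless P = NP, no polynomial time algorithm for Case-2 guarantees $\pi(p)\ge\epsilon\pi^{opt}$, even on acyclic networks. □

PROOF. A label cover instance is a bipartite graph with $J$ edges, a set of $R$ labels, and a map from labels to labels on each edge. A labeling satisfies an edge if its map sends the left label to the right label. Given a fully satisfiable instance, it is NP-hard to satisfy any fixed positive fraction of the edges [18].

Number the pairs (edge, label) by $i=1,\dots,JR$, and put $M=4JR$ and $q=2^{-2J-1}$. Create a stage for each vertex, with one link per label. Each link has delay $2M$ minus a random *saving*, and has one possible nonzero saving for each edge at its vertex. On the left this saving is $M+i$, where $i$ numbers the edge and the image of the link's label. On the right it is $M-i$, where $i$ numbers the edge and the link's label. A saving $y>0$ has probability $q^y$. Choose $\mathbb D$ so that a path is on time exactly when it saves at least $2M$.

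A total saving of exactly $2M$ arises only from the two ends of a satisfied edge. A path that satisfies $S$ edges thus has $Sq^{2M}/2\le\pi(p)\le(S+1)q^{2M}$. Hence $\pi(p)\ge\epsilon\pi^{opt}$ implies $S\ge\epsilon J/2-1$. ■

## 4 Case-2: A Constant Additive Error

Assume $\pi^{opt}>0$, since otherwise every path is optimal. Then $L=\ln(1/\pi^{opt})\le N$. Let $B$ be the least integer with $B\ge B_0$ and $B^2\ge L+1$, where $B_0$ is a sufficiently large absolute constant. The algorithm will try every possible $B$. The constants in expressions $O(B)$ are absolute and independent of $B_0$. In particular, each quantity $e^{-O(B)}\pi^{opt}$ below is at least $e^{-2B^2}$.

We will cut $p^{opt}$ into $O(B)$ subpaths and replace each by a walk from a set of polynomial size. We can afford to lose a constant factor per subpath, but not per link.

It is convenient to use upper tails. Put $Y_e=-d(e)$ and $T=-\mathbb D-\frac12$, so that $\pi(p)=\Pr\{Y(p)\ge T\}$. Here and below, a link quantity evaluated on a walk means its sum along the walk. With $d_{\max}$ the largest listed delay, let

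$$\lambda_{\min}=\frac1{\mathbb D+1+nd_{\max}},\qquad\lambda_{\max}=nB^3.$$

Let $\Lambda$ be the geometric sequence with ratio $1+1/(nB^2)$ that starts at $\lambda_{\min}$ and ends at its first term above $\lambda_{\max}$. It has polynomial size.

### 4.1 Sums with Few Terms

The measures in this subsection have finite support. For a measure $\nu$ on the real line we use the following notation.

- Its *tail* is $\bar\nu(y)=\nu([y,\infty))$. We write $\nu\preceq\nu'$ if $\bar\nu\le\bar\nu'$ everywhere. Convolution preserves this order.
- For $u\le c$, the measure $\nu\langle u,c\rangle\preceq\nu$ is obtained by discarding the mass below $u$ and moving the mass above $c$ to $c$.
- $M_\lambda(\nu)=\int e^{\lambda y}d\nu$. The *$\lambda$-tilt* of $\nu\neq0$ is the probability measure $e^{\lambda y}d\nu/M_\lambda(\nu)$.
- A *$\lambda$-median* of $\nu$ is a support point that is a median of its $\lambda$-tilt.

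We also define the *weight*

$$w_\lambda(\nu,x)\triangleq\min\Big\{\int_{y\ge x}e^{\lambda(y-x)}d\nu,\ \int_{y\le x}e^{\lambda(y-x)}d\nu\Big\}.$$

At a $\lambda$-median $x$, the weight lies between $\frac12e^{-\lambda x}M_\lambda(\nu)$ and $e^{-\lambda x}M_\lambda(\nu)$.

**Lemma 4.1:** For $b=1,\dots,r$, let $\nu_b\ne0$ be supported within $\beta/\lambda$ of $x_b$. Then the tail of $\nu_1*\dots*\nu_r$ at $\sum_bx_b-\beta/\lambda$ is at least $e^{-\beta}\prod_bw_\lambda(\nu_b,x_b)$. If the $x_b$ are $\lambda$-medians, then independent samples $y_b$ from the tilts satisfy $|\sum_b(y_b-x_b)|\le\beta/\lambda$ with probability at least $2^{-r}$. □

PROOF. Draw the $y_b$ from the tilts in order. Require $y_b\ge x_b$ if the sum of the previous deviations is negative, and $y_b\le x_b$ otherwise. The sum of the deviations then never leaves $[-\beta/\lambda,\beta/\lambda]$. All requirements hold with probability at least $\prod_b\min(\Pr\{y_b\ge x_b\},\Pr\{y_b\le x_b\})$, which gives the second claim. On this event the density of $\bigotimes_b\nu_b$ with respect to the product of the tilts is at least $e^{-\beta}\prod_be^{-\lambda x_b}M_\lambda(\nu_b)$, which gives the first. ■

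**Lemma 4.2:** Let $\nu_1,\dots,\nu_r$ have mass at most 1, where $r\le3B$. Let $\omega\le\bigotimes_b\nu_b$ be a measure of mass $\theta\ge e^{-2B^2}$. There are intervals $W_b$, each with a maximum $c_b$ in the support of $\nu_b$, such that

$$\omega(W_1\times\dots\times W_r)\ge2^{-6B-1}\theta,\qquad\nu_b(W_b)\le e^B\bar\nu_b(c_b).\quad\square\tag{4.1}$$

PROOF. For $k\ge1$, let $y_{b,k}$ be the largest $y$ with $\bar\nu_b(y)\ge e^{-kB}$, or $-\infty$ if there is none. Put $y_{b,0}=-\infty$. The intervals $(y_{b,k},y_{b,k+1}]$, $k\ge0$, cover the support. The $k$th has mass at most $e^{-kB}$, and satisfies the second inequality of (4.1) if it is nonempty.

The boxes whose indices satisfy $\sum_bk_b\ge3B$ have total mass at most $e^{-3B(B-1)}(\sum_{k\ge0}e^{-k})^r\le\theta/2$. There are at most $2^{3B+r}$ other boxes, and we take the one of largest $\omega$-mass. ■

The next lemma places a sum of medians just above $T$, even though each median is known only approximately.

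**Lemma 4.3:** Let $\beta\ge1$ and $\hat\lambda\ge\lambda_{\min}$. For $b=1,\dots,r$, let $\mathcal F_b$ be a finite family of nonzero measures on $(-\infty,0]$, and let $C_b$ and $A_b>0$ be continuous functions on $[\lambda_{\min},\hat\lambda]$. Call $\nu\in\mathcal F_b$ *good at $\lambda$* if it is supported within $\beta/\lambda$ of $C_b(\lambda)$ and $M_\lambda(\nu)\ge A_b(\lambda)$. Suppose that every family has a good member at every $\lambda\in[\lambda_{\min},\hat\lambda]$, and that

$$\hat\lambda\Big(\sum_bC_b(\hat\lambda)-T\Big)\ge(r+2)\beta.\tag{4.2}$$

Then at some such $\lambda$ there are good members $\nu_b'$ with $\lambda$-medians $x_b$ such that

$$\sum_bx_b\ge T+\frac{2\beta}\lambda,\qquad\prod_bw_\lambda(\nu'_b,x_b)\ge2^{-r}e^{-4\beta}e^{-\lambda T}\prod_bA_b(\lambda).\quad\square\tag{4.3}$$

PROOF. A *selection* consists of one member of each family and a support point $x_b$ of that member. It is *valid at $\lambda$* if its members are good and its points are $\lambda$-medians. Its *value* is $\lambda(\sum_bx_b-T)$. There are finitely many selections, and each is valid on a closed set of $\lambda$.

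Consider the set of $\lambda$ at which some valid selection has value at most $2\beta$, and the set at which some valid selection has value at least $2\beta$. They are closed and cover the interval. The first contains $\lambda_{\min}$ because $x_b\le0$, and the second contains $\hat\lambda$ by (4.2). Hence they share a point $\lambda$.

At this $\lambda$, pass from the first selection to the second, one index at a time. Every intermediate selection is valid, and each step changes the value by at most $2\beta$. Some valid selection therefore has value in $[2\beta,4\beta]$, and it satisfies (4.3). ■

**Lemma 4.4:** Let $\nu_1,\dots,\nu_r$, with $r\le3B$, be measures of mass at most 1 on the nonpositive integers. Suppose their convolution has tail $\theta\ge e^{-2B^2}$ at $T$. Then there are $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and support points $u_b\le x_b\le c_b$ of $\nu_b$ such that $x_b$ is a $\lambda$-median of $\nu'_b=\nu_b\langle u_b,c_b\rangle$ and

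$$c_b-u_b\le\frac B\lambda,\qquad\sum_bx_b\ge T+\frac{2B}\lambda,\qquad\prod_bw_\lambda(\nu_b',x_b)\ge e^{-O(B)}\theta.\quad\square\tag{4.4}$$

PROOF. Apply Lemma 4.2 to the restriction of $\bigotimes_b\nu_b$ to $\{\sum_by_b\ge T\}$. Put $C_b(\lambda)=c_b$ and $A_b(\lambda)=\frac12\int_{W_b}e^{\lambda y}d\nu_b$. By Markov's inequality, $e^{-\lambda T}\prod_bA_b(\lambda)\ge e^{-O(B)}\theta$ for every $\lambda>0$.

Let $\mathcal F_b$ consist of the measures $\nu_b\langle u,c_b\rangle$ for support points $u\le c_b$, and let $\beta=B$. The member $\nu=\nu_b\langle c_b-B/\lambda,c_b\rangle$ is good at $\lambda$. Indeed, by (4.1), the part of $W_b$ below $c_b-B/\lambda$ contributes at most

$$e^{\lambda c_b-B}\nu_b(W_b)\le e^{\lambda c_b}\bar\nu_b(c_b)\le M_\lambda(\nu)$$

to the integral, and the rest also contributes at most $M_\lambda(\nu)$.

By integrality, $\sum_bc_b\ge T+\frac12$. Thus (4.2) holds for $\hat\lambda=\lambda_{\max}$, and Lemma 4.3 applies. ■

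### 4.2 Cutting an Optimal Path into Few Subpaths

We next split each $Y_e$ into a truncated part and a rare jump. Let $h_e$ be the largest $y$ with $\Pr\{Y_e\ge y\}\ge1/2$, and let $q_e$ be the largest $y$ with $\Pr\{Y_e\ge y\}\ge9^{-B}$. For an integer parameter $\alpha\ge0$, put

$$\tau_e\triangleq\max\{q_e,\ h_e+\alpha\}.$$

Give each link an independent fair coin. The link *jumps* if $Y_e>\tau_e$ and its coin shows heads, and its *excess* is then $Y_e-\tau_e$. Let $Y'_e=Y_e$ if the link jumps, and $Y_e'=\min\{Y_e,\tau_e\}$ otherwise. Thus $Y'_e\le Y_e$.

Let $\gamma_e$ be the law of $Y_e'$ restricted to the event that $e$ does not jump. Let $\eta_e$ be the law of the excess restricted to the event that it does. Restricted laws are never renormalized. The coin ensures that

$$\bar\gamma_e(y)\ge\tfrac12\Pr\{Y_e\ge y\}\quad\text{for all }y\le\tau_e.\tag{4.5}$$

For $\lambda>0$, let $a_e$ be the mean of the $\lambda$-tilt of $\gamma_e$, and define

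$$\kappa_e\triangleq\lambda a_e-\ln M_\lambda(\gamma_e),\qquad\rho_e\triangleq e^{\lambda\tau_e}/M_\lambda(\gamma_e)\ge1.$$

The variance of the tilt is $da_e/d\lambda$. We call $e$ *regular* at $\lambda$ if $\rho_e\le e^{4B}$.

**Lemma 4.5:** The quantity $\kappa_e$ is nonnegative and nondecreasing in $\lambda$. If $e$ is regular, then

$$\kappa_e\le4B,\qquad0\le\lambda(\tau_e-a_e)\le4B,\qquad\lambda^2\frac{da_e}{d\lambda}\le(4B+2)\kappa_e.\quad\square$$

PROOF. Put $\xi(y)=\lambda y-\ln M_\lambda(\gamma_e)$ and $\varphi(x)=xe^x-e^x+1=\int_0^xue^u\,du\ge0$. Since $\int e^\xi d\gamma_e=1$ and $\gamma_e$ has mass at most 1,

$$\kappa_e=\int\xi e^\xi d\gamma_e\ge\int\varphi(\xi)\,d\gamma_e\ge0.\tag{4.6}$$

Also $d\kappa_e/d\lambda=\lambda\,da_e/d\lambda\ge0$. The first two bounds follow from $\ln\rho_e=\kappa_e+\lambda(\tau_e-a_e)$, where both terms are nonnegative.

For a regular link, $\xi\le4B$ on the support of $\gamma_e$. There $\xi^2e^\xi=\int_0^\xi(u+2)ue^u\,du\le(4B+2)\varphi(\xi)$. The third bound follows because $\lambda^2da_e/d\lambda\le\int\xi^2e^\xi d\gamma_e$. ■

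Let $\alpha^*$ be the least integer $\alpha\ge0$ for which

$$\sum_{e\in p^{opt}}\Pr\{Y_e>\tau_e\}\le3^{-B}.\tag{4.7}$$

It is either 0 or of the form $y-h_e$ for a value $y$ of some $Y_e$. Let $\mathcal A$ be the set of nonnegative integers of these forms. The next two lemmas use $\alpha=\alpha^*$.

**Lemma 4.6:** If $\kappa(p^{opt})\le400B^2$ at $\lambda$, then $\rho_e\le e^{4B}/2$ for every $e\in p^{opt}$. □

PROOF. Suppose that $\lambda\alpha^*>3B+1$, so that $\alpha^*\ge1$. Put $u_e=\Pr\{Y_e>\max(q_e,h_e+\alpha^*-1)\}$. Then $u_e<9^{-B}$, and $\gamma_e(\{\tau_e\})\ge u_e/2$ by (4.5). By minimality, $\sum_{e\in p^{opt}}u_e>3^{-B}$.

If $\xi(h_e)\le-1$, then (4.6) and $\gamma_e((-\infty,h_e])\ge1/2$ give $\kappa_e\ge\varphi(-1)/2\ge1/8$. Otherwise $\xi(\tau_e)>3B$, and (4.6) gives $\kappa_e\ge\varphi(3B)u_e/2\ge9^Bu_e/2$. In both cases $\kappa_e\ge9^Bu_e/8$. Hence $\kappa(p^{opt})>3^B/8>400B^2$, a contradiction.

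So $\lambda\alpha^*\le3B+1$. By (4.5), $\rho_e\le2\cdot9^B$ if $\tau_e=q_e$, and $\rho_e\le4e^{3B+1}$ otherwise. ■

Jumps occur at random places. Nevertheless, a fixed set of cuts separates them often enough.

**Lemma 4.7:** The path $p^{opt}$ can be cut into at most $B$ subpaths so that, with probability at least $e^{-O(B)}\pi^{opt}$, we have $Y'(p^{opt})\ge T$ and no subpath contains two jumps. □

PROOF. By (4.7), the probability that $B$ or more links have $Y_e>\tau_e$ is at most $3^{-B^2}\le\pi^{opt}/2$. When the coins of all such links show heads, $Y'=Y$. Hence, for some $j<B$, the event that $Y'(p^{opt})\ge T$ with exactly $j$ jumps has probability at least $2^{-B-1}\pi^{opt}/B$. If $j\le1$, no cut is needed. Assume $j\ge2$.

*Step 1: making the jump locations independent.* A uniformly random coloring of the links with $j$ colors gives $j$ specified links distinct colors with probability $j!/j^j\ge e^{-j}$. We can therefore fix a coloring under which, with probability $\theta\ge e^{-O(B)}\pi^{opt}$, we have $Y'(p^{opt})\ge T$ and exactly one jump of each color.

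Let $S_b$ be the sum of the $Y'_e$ of color $b$. Let $\nu_b$ be its law restricted to the event that color $b$ has exactly one jump. Apply Lemma 4.4, and put $y_b=\min\{S_b,c_b\}$. Let $Q$ be the probability measure whose density with respect to the original one is

$$\prod_{b=1}^j\frac{\mathbf 1\{\text{color $b$ has exactly one jump and }S_b\ge u_b\}\;e^{\lambda y_b}}{M_\lambda(\nu'_b)}.$$

Under $Q$ the colors are independent, and $y_b$ follows the tilt of $\nu_b'$. By Lemma 4.1, the event $\mathcal E=\{|\sum_b(y_b-x_b)|\le B/\lambda\}$ has $Q(\mathcal E)\ge2^{-j}$. By (4.4), on $\mathcal E$ we have $Y'(p^{opt})\ge T$, and the density is at most $e^{O(B)}/\theta$. It thus suffices to find $j-1$ cuts such that, with $Q$-probability at least $e^{-O(B)}$, the event $\mathcal E$ holds and the cuts separate the jumps.

*Step 2: choosing the cuts.* Give link $e$ an interval of length $Q\{e\text{ jumps}\}$, and lay these intervals end to end in path order. They fill $[0,j)$. Choose a uniform point in the interval of each jumping link. The points of different colors are independent and uniform on disjoint sets of length 1. The sorted points $U_1<\dots<U_j$ therefore have joint density at most 1.

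Let $g=\prod_{i<j}(U_{i+1}-U_i)$. Since $U_j\le j$, the density is at most $e^{j-U_j}$. Integrating over $U_1$ and the gaps gives

$$\mathbf E_Q\big[g^{-1/2}\big]\le e^j\Big(\int_0^\infty x^{-1/2}e^{-x}dx\Big)^{j-1}\le5^j.$$

Thus $Q\{g<400^{-j}\}\le4^{-j}$. With probability at least $2^{-j-1}$, both $\mathcal E$ and $g\ge400^{-j}$ hold.

Now draw $j-1$ further points independently and uniformly from $[0,j)$. One falls in each gap $(U_i,U_{i+1})$ with probability $(j-1)!\,g/j^{j-1}\ge e^{-j}g$. For each new point, toss a coin to cut the path just before or just after the link whose interval contains it. If the point lies in the $i$th gap, at least one of these two cuts separates the $i$th jump from the next.

The random cuts thus succeed together with $\mathcal E$ with probability at least $e^{-O(j)}$. They are independent of the delays and of the link coins, so some fixed choice does as well. ■

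### 4.3 A Polynomial Sized Set of Replacement Walks

A *parameter triple* $(\alpha,\lambda,c)$ has $\alpha\in\mathcal A$, $\lambda\in\Lambda$, and $c$ equal to 0 or to a support point of some $\eta_e$. There are polynomially many triples. For each of them, define

$$\psi_e\triangleq\rho_e\,e^{-\lambda c}M_\lambda\big(\eta_e\langle c-5B/\lambda,\,c\rangle\big).$$

A subpath with at most one jump will be described by the three additive metrics $a$, $\kappa$ and $\psi$.

**Lemma 4.8:** In polynomial time one can compute a set $\mathcal C$ of walks, each with at most $n$ links, with the following property. For every parameter triple and every path $I$ whose links have $\rho_e\le e^{4B}/2$, some $I'\in\mathcal C$ has the same ends as $I$, uses only regular links, and satisfies

$$\lambda a(I')\ge\lambda a(I)-1,\qquad|\kappa(I')-\kappa(I)|\le1,\qquad\psi(I')\ge\psi(I)/2.\quad\square\tag{4.8}$$

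PROOF. All real quantities here can be evaluated to polynomially many bits, using $\ln\rho_e$ for the regularity test and factoring the largest exponential out of each sum. For each triple, keep a set of regular links that includes all those with $\rho_e\le e^{4B}/2$. On these links, a nonzero $\psi_e$ lies in $[2^{-N-1}e^{-5B},e^{4B}]$.

For each power of two $\zeta$ in $[2^{-N-1}e^{-5B},2ne^{4B}]$, give each kept link three integer weights, within 1 of

$$2n\lambda a_e,\qquad2n\kappa_e,\qquad8n\min\{\psi_e/\zeta,1\}.$$

The last two are polynomially bounded. For each pair of ends, each hop count up to $n$, and each attainable pair of totals of the last two weights, dynamic programming finds a walk that maximizes the total of the first weight. Put all these walks in $\mathcal C$.

Given $I$, choose $\zeta$ with $\zeta/2<\psi(I)\le\zeta$, or any $\zeta$ if $\psi(I)=0$. Let $I'$ be the walk stored for the ends, hop count and totals of $I$. Rounding changes each total of each walk by at most $n$. This gives the first two inequalities, and also $\psi(I')\ge\psi(I)-\zeta/4$, which implies the third. ■

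**Theorem 4.1:** Some $s$–$t$ walk $p$ that is a concatenation of at most $2B$ members of $\mathcal C$ has $\pi(p)\ge e^{-O(B)}\pi^{opt}$. □

PROOF. Take $\alpha=\alpha^*$. We will apply Lemma 4.3 with $\beta=100B$.

*Step 1: the subpaths.* We have $\kappa_e\le\lambda d_{\max}-\ln\gamma_e(\mathbb R)$, so (4.7) gives $\kappa(p^{opt})\le2$ at $\lambda_{\min}$. Let $\hat\lambda$ be the largest $\lambda\le\lambda_{\max}$ at which $\kappa(p^{opt})\le400B^2$. Lemma 4.6 applies throughout $[\lambda_{\min},\hat\lambda]$.

Start with the cuts of Lemma 4.7. Scan the path, and add a cut whenever the sum of $\kappa_e$ at $\hat\lambda$ since the last added cut reaches $400B$. This adds at most $B$ cuts. By Lemma 4.5, the resulting subpaths $I_1,\dots,I_r$, with $r\le2B$, have

$$\kappa(I_b)\le404B\quad\text{for all }\lambda\le\hat\lambda.\tag{4.9}$$

At the cost of a factor $2^{-r}$ in probability, we can specify the set $\mathcal J$ of indices whose subpaths contain a jump. It has at most $B$ elements.

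Consider the event that $Y'(p^{opt})\ge T$, with one jump in $I_b$ for each $b\in\mathcal J$ and no other jump. Restricted to this event, the joint law of the excesses is at most $\bigotimes_{b\in\mathcal J}\sum_{e\in I_b}\eta_e$, and each factor has mass at most 1. Lemma 4.2 provides an interval $W_b$ with maximum $c_b$ for each $b\in\mathcal J$. Put $c_b=0$ for $b\notin\mathcal J$.

For $b\in\mathcal J$, let $\nu_b$ be the law of $Y'(I_b)$ restricted to the event that $I_b$ has exactly one jump, with excess in $W_b$. For $b\notin\mathcal J$, restrict instead to the event of no jump. The convolution of the $\nu_b$ has tail $\theta\ge e^{-O(B)}\pi^{opt}$ at $T$. Hence, for all $\lambda>0$,

$$e^{-\lambda T}\prod_bM_\lambda(\nu_b)\ge\theta\ge e^{-2B^2}.\tag{4.10}$$

By independence,

$$M_\lambda(\nu_b)=e^{\lambda a(I_b)-\kappa(I_b)}H_b,\qquad H_b=\sum_{e\in I_b}\rho_e\int_{W_b}e^{\lambda y}d\eta_e\quad(b\in\mathcal J),\tag{4.11}$$

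and the first formula holds with $H_b=1$ for $b\notin\mathcal J$. For $b\in\mathcal J$ and $\lambda\le\hat\lambda$ we have

$$H_b\le e^{4B+\lambda c_b},\qquad H_b\le2e^{\lambda c_b}\psi(I_b),\tag{4.12}$$

where $\psi$ is computed with $c=c_b$. The first bound follows from regularity. For the second, the excesses $y\ge c_b-5B/\lambda$ contribute at most $e^{\lambda c_b}\psi(I_b)$. By regularity, (4.1) and $\rho_e\ge1$, the others contribute at most

$$e^{\lambda c_b-B}\sum_{e\in I_b}\eta_e(W_b)\le e^{\lambda c_b}\sum_{e\in I_b}\bar\eta_e(c_b)\le e^{\lambda c_b}\psi(I_b).$$

Define $C_b(\lambda)=a(I_b)+c_b$ and $A_b(\lambda)=M_\lambda(\nu_b)/120$. Also put $t_b=\tau(I_b)+c_b$, an integer upper bound on the support of $\nu_b$.

*Step 2: condition (4.2).* Its right side is at most $300B^2$. If $\hat\lambda<\lambda_{\max}$, then $\kappa(p^{opt})=400B^2$ at $\hat\lambda$, and (4.10)–(4.12) give

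$$\hat\lambda\Big(\sum_bC_b(\hat\lambda)-T\Big)\ge400B^2-4B^2-2B^2.$$

If $\hat\lambda=\lambda_{\max}$, we use $\sum_bt_b\ge T+\frac12$ and Lemma 4.5. They bound the same quantity below by $nB^3/2-4nB\ge300B^2$.

*Step 3: good measures at grid points.* Fix $b$ and $\lambda_0\in\Lambda$ with $\lambda_0\le\hat\lambda$. In this step all link quantities are evaluated at $\lambda_0$. Let $I'$ be the walk that Lemma 4.8 gives for $I_b$ and $(\alpha^*,\lambda_0,c_b)$.

If $b\notin\mathcal J$, take the law of $Y'(I')$ restricted to the event of no jump. If $b\in\mathcal J$, restrict to the event of exactly one jump, with excess at least $c_b-5B/\lambda_0$, and lower the excess to $c_b$ whenever it is larger. In either case, shift the measure to the left by $\Delta=\max\{0,a(I')-a(I_b)\}$, and call the result $\nu^\circ$. It is dominated, in the order $\preceq$, by the law of $Y(I')$.

We have $M_{\lambda_0}(\nu^\circ)=e^{\lambda_0(a(I')-\Delta)-\kappa(I')}$, multiplied by $e^{\lambda_0c_b}\psi(I')$ when $b\in\mathcal J$. By (4.8), (4.11) and (4.12),

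$$M_{\lambda_0}(\nu^\circ)\ge M_{\lambda_0}(\nu_b)/(4e^2).$$

Under the tilt, condition on the position of the jump, if there is one. The other summands are then independent and follow the tilts of their measures $\gamma_e$. By Lemma 4.5, (4.8) and (4.9), their total variance is at most

$$(4B+2)(404B+1)/\lambda_0^2\le(41B/\lambda_0)^2.$$

With probability at least $3/4$, their sum is within $82B/\lambda_0$ of its mean. The value of a jumping link $e$ is within $5B/\lambda_0$ of $a_e+c_b$. Moreover, $a(I')-\Delta$ is within $1/\lambda_0$ of $a(I_b)$.

So the tilt of $\nu^\circ$ puts mass at least $3/4$ within $88B/\lambda_0$ of $C_b(\lambda_0)$. Let $\nu_{b,\lambda_0}$ be the restriction of $\nu^\circ$ to this interval. Then $M_{\lambda_0}(\nu_{b,\lambda_0})\ge M_{\lambda_0}(\nu_b)/40$. Let $\mathcal F_b$ consist of these measures, one for each $\lambda_0$.

*Step 4: between grid points.* Let $\lambda\le\hat\lambda$ satisfy $1\le\lambda/\lambda_0\le1+1/(nB^2)$. We show that $\nu_{b,\lambda_0}$ is good at $\lambda$. Lemma 4.5 and (4.9) give $0\le dC_b/d\lambda\le(41B/\lambda)^2$, so

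$$0\le\lambda\big(C_b(\lambda)-C_b(\lambda_0)\big)\le(41B)^2(\lambda/\lambda_0-1)\le B.$$

The support of $\nu_{b,\lambda_0}$ is therefore within $\beta/\lambda$ of $C_b(\lambda)$.

Each point $y$ of that support has $y\ge t_b-(4n+88)B/\lambda_0$, and hence $(\lambda-\lambda_0)(y-t_b)\ge-1$. As the parameter moves from $\lambda_0$ to $\lambda$, the quantity $e^{-\lambda t_b}M_\lambda(\nu_{b,\lambda_0})$ thus loses at most a factor $e$, while $e^{-\lambda t_b}M_\lambda(\nu_b)$ does not increase. It follows that $M_\lambda(\nu_{b,\lambda_0})\ge A_b(\lambda)$.

*Step 5: conclusion.* Lemma 4.3 and (4.10) give $\lambda$, good measures $\nu'_b$ and medians $x_b$ with $\sum_bx_b\ge T+2\beta/\lambda$ and $\prod_bw_\lambda(\nu_b',x_b)\ge e^{-O(B)}\theta$. Each $\nu'_b$ is supported within $2\beta/\lambda$ of $x_b$. By Lemma 4.1, their convolution has tail at least $e^{-O(B)}\theta$ at $T$. Each $\nu'_b$ is dominated by the law of $Y$ on a member of $\mathcal C$ with the same ends as $I_b$. The concatenation of these members is the required walk. ■

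### 4.4 The Approximation Algorithm

The law of $Y(I)$ may have exponentially many atoms. We compress it in the standard way (compare [6], [13]).

**Lemma 4.9:** For a walk $I$ with at most $n$ links, one can compute in polynomial time a measure $\nu_I$ on the nonpositive integers with $\nu_I\preceq\mathrm{law}(Y(I))\preceq3\nu_I$. □

PROOF. Convolve one link at a time. After each convolution, scan the atoms downward. Keep the top atom, and keep every atom whose tail exceeds $1+1/n$ times the tail of the last atom kept. Move the mass of each other atom down to the next kept atom, or discard it if there is none.

Each round divides every tail by at most $1+1/n$, and $(1+1/n)^n<3$. Positive tails are at least $2^{-nN}$, so $O(n^2N)$ atoms are kept. All masses have polynomial bit length. ■

Given $\lambda$, a *piece* consists of a walk $I\in\mathcal C$ and support points $u\le x\le c$ of $\nu_I$ with $c-u\le2B/\lambda$. Its *gain* is $x$. Its *cost* is a nonnegative integer within 1 of $-\ln w_\lambda(\nu_I\langle u,c\rangle,x)$. This weight lies in $[2^{-nN},1]$, so the costs are polynomially bounded. A *chain* is a sequence of at most $2B$ pieces whose walks concatenate to an $s$–$t$ walk.

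---

**Algorithm 1** ApxScore$(G,d,s,t,\mathbb D)$

1. For each $B=B_0,\dots,B_0+N$:
   - (a) Compute $\Lambda$, the set $\mathcal C$ of Lemma 4.8, and $\nu_I$ for every $I\in\mathcal C$.
   - (b) For each $\lambda\in\Lambda$ and each attainable total cost $K$, find a chain of cost $K$ with the largest total gain.
   - (c) *Accept* each such chain whose gain is at least $T+2B/\lambda$, and label it $K+5B$.
2. If no chain was accepted, return any simple $s$–$t$ path.
3. Otherwise, take an accepted chain with the smallest label, delete the cycles of its walk, and return the resulting path $p^{apx}$.

---

**Theorem 4.2:** For independent, explicitly listed, nonnegative integer delays, Algorithm 1 runs in time polynomial in $N$. There are absolute constants $C_1$ and $C_2$ such that, whenever $\pi^{opt}>0$,

$$\pi(p^{apx})\ge\pi^{opt}\exp\Big(-C_1\big(1+\sqrt{\ln(1/\pi^{opt})}\big)\Big),\tag{4.13}$$

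and, whenever $0<\pi^{opt}\le1/2$,

$$z(p^{apx})\ge z^{opt}-C_2.\quad\square\tag{4.14}$$

PROOF. There are polynomially many values of $B$ and $\lambda$, and polynomially many pieces for each. Step (b) is a dynamic program indexed by a node, a number of pieces and a total cost. The running time is therefore polynomial.

Consider an accepted chain, for any value of $B$ that is tried. The product of its weights is at least $e^{-K-2B}$. Lemma 4.1 with $\beta=2B$ shows that its walk has $\pi\ge e^{-K-5B}$. So $-\ln\pi(p^{apx})$ is at most the smallest label.

Now take the value of $B$ fixed at the start of Section 4, and the members of $\mathcal C$ given by Theorem 4.1. The convolution of their measures $\nu_I$ has tail at least $3^{-2B}e^{-O(B)}\pi^{opt}$ at $T$. Apply Lemma 4.4 to these measures, and round $\lambda$ up to $\Lambda$. Afterward $c_b-u_b\le2B/\lambda$ and $\sum_bx_b\ge T+2B/\lambda$, and each weight has lost at most a factor $e$.

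We obtain a chain of cost $L+O(B)$ with sufficient gain. The algorithm therefore accepts a chain with label $L+O(B)$. Since $B\le B_0+2+\sqrt L$, this proves (4.13).

For $z\le0$, the standard normal tail estimates give $(\ln\Phi)'(z)\ge(1+|z|)/3$ and $-\ln\Phi(z)\le2(1+|z|)^2$. If $z^{opt}\le0$, then $1+\sqrt L\le3(1+|z^{opt}|)$, and so

$$\ln\Phi(z^{opt}-C_2)\le-L-\frac{C_2}3(1+|z^{opt}|)\le-L-\frac{C_2}9(1+\sqrt L).$$

Taking $C_2=9C_1$ proves (4.14). ■

## 5 Conclusions

Probability one half remains a dividing line for MPDCP when the normal approximation is removed, but the side on which the score can be approximated well changes. For independent, explicitly listed, nonnegative integer delays, the true score can be approximated within an additive constant in Case-2. In Case-1, an error of $(z^{opt})^{1-\delta}$ is NP-hard to achieve.

The constants and the degree of the running time are large, and we have not tried to reduce them. Theorem 3.3 shows that the error term in (1.1) must be unbounded unless P = NP. We do not know whether its order $\sqrt L$ can be improved.
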